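# SHARP SMOOTHED ERROR BOUNDS AND LINEAR CONVERGENCE OF GOLDEN RATIO ALGORITHMS FOR EQUILIBRIUM PROBLEMS ON COMPACT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a small random perturbation gives an equilibrium problem on a compact convex set $C\subset\mathbb R^d$ an explicit global error bound. For a monotone bifunction we add a Gaussian linear term with standard deviation $\sigma$. With probability at least $1-\beta$, the stability constant is then $O(w/(\sigma\beta))$, where $w$ is the Gaussian width of $C$. This order is optimal, and there is no other dependence on the dimension. For a bifunction that is pseudomonotone on a neighbourhood of $C$, we inflate the feasible set at random instead. We obtain the same bound divided by the least slope of the bifunction, provided that the inflated set stays in that neighbourhood and contains no unconstrained solution. Under a Lipschitz-type condition, golden ratio algorithms converge R-linearly on almost all these perturbed problems, with explicit iteration bounds for a constant stepsize. No strong monotonicity, differentiability or algebraic structure is assumed. The main tool is a maximal inequality for quasimonotone maps.

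*Keywords:* equilibrium problem; pseudomonotone bifunction; variational inequality; error bound; smoothed analysis; golden ratio algorithm

*MSC 2020:* 47H05, 47J25, 65K15, 90C31, 90C33

## 1. Introduction

Throughout the paper, $C\subset\mathbb R^d$ is a compact convex set with more than one point, and $f$ is a real bifunction that vanishes on the diagonal. The equilibrium problem $(f,C)$ asks for a point $x^*\in C$ with
$$f(x^*,y)\ge 0\quad\forall\,y\in C. \tag{1.1}$$
This model covers convex minimization, saddle point problems and Nash games [6]. The choice $f(x,y)=\langle F(x),y-x\rangle$ gives the variational inequality for a mapping $F$.

Malitsky's golden ratio algorithm [11] was carried over to (1.1) by Vinh [20], and Yang and Liu [21] gave it a self-adaptive stepsize. Its iteration is
$$x_n=(1-\delta_n)y_n+\delta_nx_{n-1},\qquad y_{n+1}=\operatorname{prox}_{\lambda_nf(y_n,\cdot)}(x_n). \tag{1.2}$$
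Yin, Liu and Yang [22] allowed the stepsizes to increase; see [17] for recent work on stepsize rules. They proved an R-linear rate for strongly pseudomonotone problems. For variational inequalities, and with a modified stepsize, they also derived such a rate from the error bound
$$\operatorname{dist}(x,\text{solution set})\le\sigma_1\|r(x,\lambda)\|\quad\text{whenever }\|r(x,\lambda)\|\le\sigma_2, \tag{1.3}$$
where $r(x,\lambda)=x-\operatorname{prox}_{\lambda f(x,\cdot)}(x)$.

Condition (1.3) is the standard route to linear convergence [19]. It holds for affine problems on polyhedra [15] and for Lipschitz strongly pseudomonotone mappings [10]. In general it is hard to verify, as [22, Remark 4.1] points out. Even when it holds, $\sigma_1$ may be so large that the rate says little. We therefore ask whether a typical problem has an error bound, and how large its constant is.

There are qualitative answers. Maximal monotone operators are differentiable almost everywhere in the interior of their domain, by Mignot's theorem [12], and this gives an error bound for almost every linear perturbation of a monotone problem. Genericity results for semialgebraic optimization are in [7], [8]. These results do not bound the constant. The estimates of Alberti and Ambrosio [1] for monotone maps are quantitative, but their constants depend on the dimension.

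The closest quantitative result known to us is due to Anagnostides and Sandholm [2]. In the framework of smoothed analysis [18], they proved that a matrix game with Gaussian perturbations of its entries has a polynomially bounded error bound constant with high probability. Their setting is bilinear and polyhedral. A discrete relative is the winner gap estimate of Beier and Vöcking [5].

We treat arbitrary compact convex sets and nonlinear, nonsmooth bifunctions. Let $g$ be a standard Gaussian vector and let $w=\mathbb E\max_{z\in C}\langle g,z\rangle$.

- If $f$ is monotone, then with probability at least $1-\beta$ the problem with bifunction $f(x,y)-\sigma\langle g,y-x\rangle$ is stable with constant $O(w/(\sigma\beta))$ (Theorem 3.2). For Lipschitz-type bifunctions, stability implies (1.3) with $\sigma_2=\infty$.
- Linear terms can destroy pseudomonotonicity. If $f$ is pseudomonotone on a neighbourhood of $C$, we relax the constraint by a random affine tolerance. As long as the relaxed set stays in that neighbourhood, the same estimate holds with the slope of $f$ as a weight (Theorem 3.3). This gives an error bound unless the relaxed set contains an unconstrained solution, and that exception is necessary.
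- In both cases, under the Lipschitz-type condition, the algorithm of [22] converges R-linearly almost surely, with its original stepsize rule. For monotone problems with Lipschitz-type constant $c$, a restarted constant-step version needs $O\big((1+cw/(\sigma\beta))\log(\operatorname{diam}C/\varepsilon)\big)$ iterations with probability at least $1-\beta$ (Corollary 3.1).

As usual in smoothed analysis, the algorithms converge to the solution of the perturbed problem. The order of the stability constant is optimal. We do not claim that the iteration counts are.

Section 2 collects definitions and standard facts. Section 3 proves the maximal inequality, the error bounds and the convergence rates. Section 4 treats variational inequalities and games. Section 5 gives examples showing that the estimates are sharp and that two of the restrictions are needed.

## 2. Preliminaries

The letter $K$ denotes absolute constants, which may change from line to line and are not optimized. A statement holds *with probability at least* $1-\beta$ if it holds outside a Borel event of probability at most $\beta$.

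**Definition 2.1.** A bifunction $f$ is

(i) *monotone* on $C$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(ii) *pseudomonotone* on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x,y\in C$;

(iii) of *Lipschitz type* on $C$ with constant $c>0$ if, for all $x,y,z\in C$,
$$f(x,z)-f(x,y)-f(y,z)\le c\|x-y\|^2+c\|y-z\|^2 .$$

**Definition 2.2.** Let $v\in\mathbb R^d$. A point $p\in C$ is a *$v$-solution* of $(f,C)$ if $f(p,y)\ge\langle v,y-p\rangle$ for all $y\in C$. The problem is *$\tau$-stable* if it has a solution $x^*$ such that
$$\|p-x^*\|\le\tau\|v\|\quad\text{for every }v\text{ and every }v\text{-solution }p.$$

A $\tau$-stable problem has exactly one solution. Stability is a global form of Rockafellar's condition that the inverse operator be Lipschitz continuous at the origin [16].

For a convex lower semicontinuous $\phi\colon C\to\mathbb R$, the point $\operatorname{prox}_{\lambda\phi}(x)$ is the minimizer of $\lambda\phi+\frac12\|\cdot-x\|^2$ over $C$.

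**Lemma 2.1** ([4]). *A point $x^+\in C$ equals $\operatorname{prox}_{\lambda\phi}(x)$ if and only if*
$$\lambda(\phi(y)-\phi(x^+))\ge\langle x-x^+,y-x^+\rangle\quad\forall\,y\in C. \tag{2.1}$$

**Lemma 2.2** (Fan [9]). *If $f$ is upper semicontinuous in its first argument and convex in its second, then the equilibrium problem on a nonempty compact convex set has a nonempty compact solution set.*

**Lemma 2.3.** *Let $D=\operatorname{diam}C$ and $\operatorname{osc}(g)=\max_{z,z'\in C}\langle g,z-z'\rangle$. Then $D\le\sqrt{2\pi}\,w$, $\mathbb E\operatorname{osc}(g)=2w$ and $\mathbb E\operatorname{osc}(g)^2\le11w^2$.*

*Proof.* Two points at distance $D$ have Gaussian width $D/\sqrt{2\pi}$. The second claim follows from the symmetry of $g$. The function $\operatorname{osc}$ is $D$-Lipschitz, so its variance is at most $D^2$ by the Gaussian Poincaré inequality. □

## 3. Main part

We use the following conditions, on $C$ unless another set is named:

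(A1) $f$ is pseudomonotone;

(A1′) $f$ is monotone;

(A2) $f$ is of Lipschitz type with constant $c$;

(A3) $f(x,\cdot)$ is convex and subdifferentiable for each $x$;

(A4) $f(\cdot,y)$ is upper semicontinuous for each $y$.

Let $\varphi=(1+\sqrt5)/2$.

**Algorithm 3.1.**

*Step 0.* Choose $x_0=y_0\in C$ and put $y_1=\operatorname{prox}_{\lambda_0f(y_0,\cdot)}(x_0)$.

*Step 1.* For $n\ge1$ compute $x_n$ and $y_{n+1}$ by (1.2). The parameters follow one of two rules.

(S1) $\lambda_n=1/(4c)$ and $\delta_n=1/\varphi$ for all $n$.

(S2) This is the rule of [22]. Fix $\lambda_0=\lambda_1>0$, $\mu\in(0,1)$, $\theta\in(1/(2-\mu),1)$ and a summable sequence $\rho_n\ge0$. Let $\delta_n$ be the smaller of $1$ and the positive root of $\delta(1+\delta)=\theta\lambda_n/\lambda_{n-1}$. Put
$$\lambda_{n+1}=\min\Big\{\lambda_n+\rho_n,\ \frac{\mu(\|y_n-y_{n-1}\|^2+\|y_{n+1}-y_n\|^2)}{4\delta_n(f(y_{n-1},y_{n+1})-f(y_{n-1},y_n)-f(y_n,y_{n+1}))}\Big\},$$
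where the fraction is omitted if its denominator is not positive.

### 3.1. A maximal inequality

Let $\mathcal A$ be the space of real affine functions on $\mathbb R^d$. We call a map $Z\colon\mathcal A\to C$ *quasimonotone* if, for all $\ell,\ell'\in\mathcal A$,
$$(\ell'-\ell)(Z(\ell))>0\ \Longrightarrow\ (\ell'-\ell)(Z(\ell'))\ge0. \tag{3.1}$$
This is ordinary quasimonotonicity of the field $\ell\mapsto(Z(\ell),1)$ on $\mathbb R^{d+1}$. In our applications, $Z$ describes the solution of a problem perturbed by $\ell$.

We call $\ell$ *$\tau$-singular* if there is a point $p\in C\setminus\{Z(\ell)\}$ such that, with $r=\|p-Z(\ell)\|/\tau$ and for all $\ell'\in\mathcal A$,
$$(\ell'-\ell)(p)>0\ \Longrightarrow\ (\ell'-\ell)(Z(\ell'))\ge-r\|Z(\ell')-p\|-\tau r^2. \tag{3.2}$$
Thus $p$ can replace $Z(\ell)$ in (3.1) up to an error governed by $r$, although it lies at distance $\tau r$ from $Z(\ell)$.

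Let $\sigma>0$, and let $\xi$ be uniform on $(0,1)$ and independent of $g$. We use the random affine function
$$\ell(z)=\sigma\Big(\langle g,z\rangle-\min_{z'\in C}\langle g,z'\rangle+w\xi\Big). \tag{3.3}$$
It is positive on $C$, and $\mathbb E\max_C\ell=\frac52\sigma w$.

**Theorem 3.1.** *Let $Z\colon\mathcal A\to C$ be quasimonotone and $\tau>0$. The function (3.3) is not $\tau$-singular with probability at least $1-Kw/(\sigma\tau)$.*

We first prove a planar estimate and then apply it on a random sphere. The planar argument adapts Minty's parametrization [13], in the spirit of [1]. The use of rotation invariance resembles the Maurey–Pisier argument [14].

Let $B_k\subset\mathbb R^2$ be the closed disc of radius $k$ about the origin, and let $|\cdot|$ denote the Lebesgue measure of a set. For triples $P=(\omega,t,h)$ and $P'=(\omega',t',h')$ in $\mathbb R^2\times\mathbb R\times\mathbb R^2$, put
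$$[P,P']=t'-t+\langle h,\omega'-\omega\rangle .$$
Given a set $\Lambda$ of triples, we call $r>0$ a *$\tau$-jump scale* of $P\in\Lambda$ if some $P'\in\Lambda$ satisfies
$$\|\omega'-\omega\|\le r,\qquad |[P,P']|\le\tau r^2,\qquad\|h'-h\|\ge\tau r. \tag{3.4}$$

**Lemma 3.1.** *Let $\Lambda\subset B_4\times\mathbb R\times B_V$ be a closed set that contains a triple over every $(\omega,t)\in B_4\times\mathbb R$. Suppose that*
$$\min\{[P,P'],[P',P]\}\le0\quad\forall\,P,P'\in\Lambda. \tag{3.5}$$
*Let $I$ be a bounded interval. Let $E$ be the set of $(\omega,t)\in B_1\times I$ over which some triple of $\Lambda$ has a $\tau$-jump scale. Then $|E|\le K(|I|+V)V/\tau$.*

*Proof.* If $V=0$, then $E$ is empty. Otherwise we divide $t$, $h$ and $\tau$ by $V$ and assume $V=1$. We may also assume $\tau\ge25$, since $|E|\le\pi|I|$.

Replace the set of vectors $h$ over each $(\omega,t)$ by its convex hull. This keeps $\Lambda$ closed and can only enlarge $E$. It preserves (3.5), because $[P,P']$ is affine in $h$ and independent of $h'$. Every jump scale satisfies $\tau r\le2$.

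*Step 1: a parametrization.* Let $(\eta,u)\in B_3\times\mathbb R$. Apply Kakutani's theorem, on the unit disc about $\eta$, to
$$\omega\mapsto\{\eta-h:(\omega,u+\tfrac12\|\omega-\eta\|^2,h)\in\Lambda\}.$$
We obtain $P=(\omega,t,h)\in\Lambda$ with
$$h=\eta-\omega,\qquad t=u+\tfrac12\|\omega-\eta\|^2. \tag{3.6}$$
Let $P'$ correspond in the same way to $(\eta',u')$. The function $a(\cdot)=u-u'+\frac12\|\cdot-\eta\|^2-\frac12\|\cdot-\eta'\|^2$ is affine with gradient $\eta'-\eta$, and
$$[P,P']=\tfrac12\|\omega'-\omega\|^2-a(\omega'),\qquad[P',P]=\tfrac12\|\omega'-\omega\|^2+a(\omega).$$
By (3.5), $\frac12\|\omega'-\omega\|^2\le|a(\omega)|+\|\eta'-\eta\|\|\omega'-\omega\|$. Hence
$$\|\omega'-\omega\|\le2\|\eta'-\eta\|+\sqrt{2|a(\omega)|}. \tag{3.7}$$
So $P$ is unique, and $J(\eta,u)=(\omega,t)$ defines a continuous map.

*Step 2: a jump forces a large preimage.* Let $r$ be a jump scale of $P_0=(\omega_0,t_0,h_0)$, where $(\omega_0,t_0)\in B_1\times I$. Define the box
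$$Q(P_0,r)=\{(\omega,t):\|\omega-\omega_0\|\le20r,\ |t-t_0+\langle h_0,\omega-\omega_0\rangle|\le20\tau r^2\}$$
and put $T=B_3\times(I+[-3,0])$. We claim that
$$|T\cap J^{-1}(Q(P_0,r))|\ge\tfrac12\tau^2r^4. \tag{3.8}$$

Replace $(\omega,t,h)$ by $(\omega-\omega_0,\ t-t_0+\langle h_0,\omega-\omega_0\rangle,\ h-h_0)$. This preserves the bracket and moves $P_0$ to the origin. Replace $(\eta,u)$ by
$$\big(\eta-\omega_0-h_0,\ u-t_0+\tfrac12\|\eta-\omega_0\|^2\big),$$
and denote the new parameters by $(\eta,b)$. This change preserves Lebesgue measure. In the new variables, (3.6) reads
$$h=\eta-\omega,\qquad t=b-\langle\eta,\omega\rangle+\tfrac12\|\omega\|^2 .$$
We consider only the parameters
$$-3\tau r^2\le b\le-2\tau r^2,\qquad \tau r/4\le\|\eta\|\le\tau r/2. \tag{3.9}$$
Since $\tau r\le2$ and $\tau\ge25$, they come from points of $T$.

By (3.4), there is $P_1=(\omega_1,t_1,h_1)\in\Lambda$ with $\|\omega_1\|\le r$, $|t_1|\le\tau r^2$ and $\|h_1\|\ge\tau r$. The triple $P$ with parameters $(\eta,b)$ satisfies
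$$[P,P_0]\ge-b>0,\qquad[P,P_1]\ge t_1-b+\langle\eta,\omega_1\rangle-\tfrac12\|\omega_1\|^2>0.$$
Thus $[P_0,P]\le0$ and $[P_1,P]\le0$. Since $t\ge b-\langle\eta,\omega\rangle$, these inequalities give
$$\langle\eta,\omega\rangle\ge-3\tau r^2,\qquad\langle h_1-\eta,\omega\rangle\le4\tau r^2+r\|h_1\|\le5r\|h_1\|. \tag{3.10}$$

Fix $b$ and let $\eta$ run over a circle about the origin, subject to (3.9). Suppose that $\|\omega\|>12r$ on the whole circle. By the first inequality in (3.10), $\omega$ never points opposite to $\eta$, so the loop $\eta\mapsto\omega$ has winding number one. Hence $\omega$ is a positive multiple of $h_1$ for some $\eta$. As $\|\eta\|\le\|h_1\|/2$, the second inequality then gives $\|\omega\|\le10r$, a contradiction.

Each such circle therefore contains a point $\eta$ with $\|\omega\|\le12r$. Let $\eta'$ lie on the arc of length $2r$ centred at this point, and keep the same $b$. Then $a(\omega)=\langle\eta'-\eta,\omega\rangle$, so (3.7) gives $\|\omega'\|\le19r$. Moreover,
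$$|t'|\le3\tau r^2+\tfrac{19}2\tau r^2+\tfrac{361}2r^2\le20\tau r^2 .$$
The whole arc is thus mapped into the box. Integrating over the radius and over $b$ gives the lower bound $2r\cdot\frac14\tau r\cdot\tau r^2$, which is (3.8).

*Step 3: covering.* Over each point of $E$, choose a triple $P$ that has a jump scale. Choose a jump scale $r$ of $P$ larger than half the supremum of all its jump scales. Vitali's selection gives countably many disjoint boxes $Q(P_i,r_i)$ such that each chosen box $Q(P,r)$ meets some $Q(P_i,r_i)$ with $r\le2r_i$.

Comparing the two boxes at a common point gives
$$\|\omega-\omega_i\|\le60r_i,\qquad|[P_i,P]|\le100\tau r_i^2+40r_i\|h-h_i\| .$$
If $R=\|h-h_i\|/\tau$ were at least $60r_i$, these inequalities would make $R$ a jump scale of $P_i$. This contradicts the choice of $r_i$. Hence $|[P_i,P]|\le2500\tau r_i^2$, and it follows that $|E|\le K\sum_i\tau r_i^4$.

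The sets $J^{-1}(Q(P_i,r_i))$ are disjoint. So (3.8) gives $\sum_i\tau^2r_i^4\le2|T|=18\pi(|I|+3)$, and the lemma follows. □

*Proof of Theorem 3.1.* Replacing $Z(\ell)$ by $Z(\sigma\ell)$ and $\tau$ by $\sigma\tau$, we may assume $\sigma=1$. After a translation, $0\in C$. We may assume $\tau\ge12w$, since otherwise the claim is trivial for $K\ge12$.

Let $\Gamma$ be the closure of the graph of $Z$. A violation of (3.1) or (3.2) is an open condition, so these implications extend from the graph to $\Gamma$. Let $\mathcal S$ be the set of those $\ell$ for which there are $(\ell,z)\in\Gamma$ and $p\in C\setminus\{z\}$ such that, with $r=\|p-z\|/\tau$,
$$(\ell'-\ell)(p)>0\ \Longrightarrow\ (\ell'-\ell)(z')\ge-r\|z'-p\|-\tau r^2\qquad\forall\,(\ell',z')\in\Gamma. \tag{3.11}$$
This set contains all $\tau$-singular functions. It is a projection of a $\sigma$-compact set, hence Borel. The jump events below are Borel for the same reason.

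*Step 1: a random slice.* Let $G$ be a $d\times3$ matrix of independent standard Gaussians, and put $W=\max_{z\in C}\|G^Tz\|$. Lemma 2.3 gives $\mathbb EW^2\le33w^2$. The map
$$\Phi(\omega)=\frac{(\omega,1)}{\sqrt{1+\|\omega\|^2}}$$
takes $\mathbb R^2$ into the unit sphere of $\mathbb R^3$, and it satisfies $\|\Phi'\|\le1$ and $\|\Phi''\|\le2$.

For $\omega\in B_4$, $s\in\mathbb R$, $\ell=\langle G\Phi(\omega),\cdot\rangle+s$ and $(\ell,z)\in\Gamma$, form the triple
$$P=\big(\omega,\ s-W\|\omega\|^2,\ \Phi'(\omega)^TG^Tz+2W\omega\big).$$
Let $\Lambda_G$ be the set of all these triples. By Taylor's formula, any two of them satisfy
$$0\le(\ell'-\ell)(z)-[P,P']\le2W\|\omega'-\omega\|^2. \tag{3.12}$$
Therefore $\Lambda_G$ satisfies the hypotheses of Lemma 3.1 with $V=9W$. Let $E_G$ be the set in that lemma for $I=[-W,w+W]$, with $\tau/2400$ in place of $\tau$. Then
$$|E_G|\le K(w+W)W/\tau. \tag{3.13}$$

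*Step 2: the slice detects a singularity.* Fix $\omega\in B_1$ and an orthonormal basis $e_1,e_2$ of $\mathbb R^2$ with $e_1\perp\omega$. The vectors $\Phi(\omega)$, $\Phi'(\omega)e_1$ and $\Phi'(\omega)e_2$ are orthogonal, and the last two have norms in $[\frac12,1]$. Hence
$$q=G\Phi(\omega),\qquad g_1=G\Phi'(\omega)e_1,\qquad g_2=G\Phi'(\omega)e_2$$
are independent Gaussian vectors, and $q$ is standard. Put
$$s=w\xi-\min_{C}\langle q,\cdot\rangle,\qquad\ell=\langle q,\cdot\rangle+s,\qquad t_\omega=s-W\|\omega\|^2,$$
with $\xi$ independent of $G$. Then $\ell$ has the law (3.3), and $t_\omega\in I$.

Fix values of $q$ and $\xi$ for which $\ell\in\mathcal S$, and take $z,p,r$ as in (3.11). Put $\omega'=\omega+14re_1$. This point lies in $B_4$, because $r\le D/\tau\le\sqrt{2\pi}/12$. Let $\ell'$ be the affine function with gradient $G\Phi(\omega')$ and
$$(\ell'-\ell)(z)=-5\tau r^2.$$
Choose $z'$ with $(\ell',z')\in\Gamma$. The vector $\Phi(\omega')$ lies in the span of $\Phi(\omega)$ and $\Phi'(\omega)e_1$, so $\ell'$ and $z'$ do not depend on $g_2$.

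Consider the two inequalities
$$\langle g_1,p-z\rangle\ge\tfrac12\|p-z\|,\qquad14|\langle g_2,z'-z\rangle|\ge\|z'-z\|. \tag{3.14}$$
The first has probability greater than $0.15$. For each value of $g_1$, the second has probability greater than $0.88$. The product of these numbers exceeds $1/8$.

Assume (3.14) and $W\le\tau/1200$. For every $\zeta\in C$, Taylor's formula gives
$$\big|(\ell'-\ell)(\zeta)+5\tau r^2-14r\langle g_1,\zeta-z\rangle\big|\le2W(14r)^2\le\tau r^2. \tag{3.15}$$
With $\zeta=p$ we get $(\ell'-\ell)(p)\ge\tau r^2>0$, so (3.11) applies. Combine it with (3.15) for $\zeta=z'$ and with $\|z'-p\|\le\|z'-z\|+\tau r$. The result is
$$14\langle g_1,z'-z\rangle+\|z'-z\|\ge2\tau r .$$
By (3.14), $|\langle g_1,z'-z\rangle|+|\langle g_2,z'-z\rangle|\ge\tau r/7$. Consequently $\|\Phi'(\omega)^TG^T(z'-z)\|\ge\tau r/10$.

Let $P,P'\in\Lambda_G$ be the triples of $(\omega,\ell,z)$ and $(\omega',\ell',z')$. The last inequality and (3.12) give
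$$\|h'-h\|\ge\frac{\tau r}{10}-56Wr\ge\frac{\tau r}{20},\qquad|[P,P']|\le6\tau r^2 .$$
Thus $120r$ is a $(\tau/2400)$-jump scale of $P$, and $(\omega,t_\omega)\in E_G$. By Fubini's theorem,
$$\tfrac18\,\mathbb P(\ell\in\mathcal S)\le\mathbb P\big((\omega,t_\omega)\in E_G\big)+\mathbb P(W>\tau/1200). \tag{3.16}$$

*Step 3: averaging.* The left side of (3.16) does not depend on $\omega$. Take $\omega$ uniform on $B_1$. Given $G$, the pair $(\omega,t_\omega)$ has density at most $1/(\pi w)$. Now (3.13) and Markov's inequality give
$$\mathbb P(\ell\in\mathcal S)\le\frac{K\,\mathbb E[(w+W)W]}{w\tau}+\frac{K\,\mathbb EW}{\tau}\le\frac{Kw}\tau.\qquad\square$$

### 3.2. Error bounds

We begin with monotone problems. Put
$$f_\sigma(x,y)=f(x,y)-\sigma\langle g,y-x\rangle .$$
This perturbation preserves (A1′) and (A2)–(A4), with the same constant $c$.

**Theorem 3.2.** *Assume (A1′), (A3) and (A4). Let $\sigma>0$ and $\beta\in(0,1)$. With probability at least $1-\beta$, the problem $(f_\sigma,C)$ is $\tau$-stable with $\tau=Kw/(\sigma\beta)$.*

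*Proof.* For $\ell\in\mathcal A$ with gradient $q$, let $Z(\ell)$ be a $q$-solution of $(f,C)$. One exists by Lemma 2.2. If $z$ is a $q$-solution and $z'$ is a $q'$-solution, monotonicity gives $\langle q'-q,z'-z\rangle\ge0$. Hence $Z$ is quasimonotone.

Let $\ell$ be given by (3.3), so that $q=\sigma g$ and $Z(\ell)$ solves $(f_\sigma,C)$. A $v$-solution $p$ of $(f_\sigma,C)$ is a $(q+v)$-solution of $(f,C)$. Therefore, for all $\ell'$,
$$(\ell'-\ell)(Z(\ell'))\ge(\ell'-\ell)(p)-\|v\|\,\|Z(\ell')-p\| .$$
If $\|p-Z(\ell)\|>\tau\|v\|$, then (3.2) holds and $\ell$ is $\tau$-singular. The claim follows from Theorem 3.1. □

For pseudomonotone problems we keep $f$ and perturb the feasible set. With $\ell$ as in (3.3), put
$$C_\ell=\{z+\ell(z)u:\ z\in C,\ \|u\|\le1\}.$$
This set is compact and contains $C$. It equals $\{x:\psi_\ell(x)\ge0\}$ for the continuous concave function
$$\psi_\ell(x)=\max_{z\in C}\big(\ell(z)-\|x-z\|\big), \tag{3.17}$$
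so it is convex. Its expected Hausdorff distance from $C$ is at most $\frac52\sigma w$.

If $f$ is defined on an open convex set $\Omega$, the *slope* $m(p)$ is the least norm of a subgradient of $f(p,\cdot)$ at $p$. It vanishes exactly when $p$ solves $(f,\Omega)$. We call such a point an *unconstrained solution*.

**Theorem 3.3.** *Assume (A1), (A3) and (A4) on an open convex set $\Omega\supset C$. Let $\sigma\in(0,1]$ and $\beta\in(0,1)$. With probability at least $1-\beta$, the following holds. If $C_\ell\subset\Omega$, then $(f,C_\ell)$ has a solution $x^*$ such that*
$$m(p)\,\|p-x^*\|\le\frac{Kw}{\sigma\beta}\,\|v\| \tag{3.18}$$
*for every $v$ and every $v$-solution $p$ of $(f,C_\ell)$. If, in addition, $C_\ell$ contains no unconstrained solution, then $m_\ell=\inf_{C_\ell}m$ is positive, and $(f,C_\ell)$ is $\tau$-stable with $\tau=Kw/(m_\ell\sigma\beta)$.*

*Proof.* Fix a compact convex set $U\subset\Omega$ with $C\subset\operatorname{int}U$, and let $S$ be the solution set of $(f,U)$. For an arbitrary $\ell\in\mathcal A$, define $\psi_\ell$ by (3.17) and put $U_\ell=\{x\in U:\psi_\ell(x)\ge0\}$. Local minimizers of convex functions are global, which gives the following observation.

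(O) If $x$ solves $(f,U_\ell)$, and $f(x,x')=0$ for some $x'\in U$ with $\psi_\ell(x')>0$, then $x\in S$.

*Step 1: a quasimonotone map.* Choose $x(\ell)\in U$ as follows.

(a) If $U_\ell=\emptyset$, let $x(\ell)$ maximize $\psi_\ell$ over $U$.

(b) If $\max_S\psi_\ell>0$, let $x(\ell)$ maximize $\psi_\ell$ over $S$.

(c) Otherwise, let $x(\ell)$ be any solution of $(f,U_\ell)$.

In cases (b) and (c), $x(\ell)$ solves $(f,U_\ell)$. Let $Z(\ell)$ attain the maximum in (3.17) for $x=x(\ell)$.

Suppose that (3.1) fails for $\ell,\ell'$, and write $x=x(\ell)$, $x'=x(\ell')$. Then
$$\psi_{\ell'}(x)>\psi_\ell(x),\qquad\psi_\ell(x')>\psi_{\ell'}(x').$$
By symmetry we may assume $\psi_\ell(x)\le\psi_{\ell'}(x')$. Then $\psi_\ell(x')>\psi_\ell(x)$, so $\ell$ is not in case (a). It follows that $\psi_\ell(x)\ge0$, $\psi_{\ell'}(x)>0$ and $\psi_\ell(x')>0$. In particular, $\ell'$ is not in case (a) either.

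Now $x'\in U_\ell$ and $x\in U_{\ell'}$, so $f(x,x')\ge0$ and $f(x',x)\ge0$. By (A1), $f(x',x)=0$, and (O) gives $x'\in S$. But then $\ell$ is in case (b), which contradicts $\psi_\ell(x')>\psi_\ell(x)$. Hence $Z$ is quasimonotone.

Let $\ell$ be given by (3.3), and put $\tau_0=Kw/(\sigma\beta)$ with $K$ large enough. Then $D\le\tau_0$. By Theorem 3.1 and Markov's inequality, with probability at least $1-\beta$ the function $\ell$ is not $\tau_0$-singular and $\max_C\ell\le\tau_0$. Fix such an $\ell$ and suppose that $C_\ell\subset\operatorname{int}U$. Put $x^*=x(\ell)$ and $z^*=Z(\ell)$. Then $x^*$ solves $(f,C_\ell)$, and $x^*=z^*+\ell(z^*)u^*$ with $\|u^*\|\le1$.

*Step 2: comparison of the centres.* Let $p$ be a $v$-solution of $(f,C_\ell)$. By the sum rule, $f(p,\cdot)$ has a subgradient $a$ at $p$ such that $v-a$ is normal to $C_\ell$ at $p$. We prove
$$\|a\|\,\|p-x^*\|\le12\tau_0\|v\|. \tag{3.19}$$
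This is clear if $a=0$. It is also clear if $a=v$, because $\operatorname{diam}C_\ell\le3\tau_0$. Otherwise put
$$u=-\frac a{\|a\|},\qquad\nu=\frac{v-a}{\|v-a\|},\qquad\epsilon=\|u-\nu\|\le\frac{2\|v\|}{\|a\|}.$$
The point $p$ maximizes $\langle\nu,\cdot\rangle$ on $C_\ell$. Hence $p=z+\ell(z)\nu$ for some $z\in C$ with
$$\langle\nu,\zeta-z\rangle\le\ell(z)-\ell(\zeta)\quad\forall\,\zeta\in C. \tag{3.20}$$
Pseudomonotonicity and the subgradient inequality give
$$f(x,p)\ge0\ \Longrightarrow\ \langle u,x-p\rangle\ge0\qquad(x\in U). \tag{3.21}$$

Suppose that $(\ell'-\ell)(z)>0$, and write $x'=x(\ell')$, $z'=Z(\ell')$. Then $p\in U_{\ell'}$. So $x'$ solves $(f,U_{\ell'})$, which gives $f(x',p)\ge0$ and $\|x'-z'\|\le\ell'(z')$. Using (3.21), the identity $\langle u,\nu\rangle=1-\epsilon^2/2$ and (3.20), we obtain
$$\begin{aligned}0\le\langle u,x'-p\rangle&\le\langle u,z'-z\rangle+\ell'(z')-\ell(z)(1-\epsilon^2/2)\\&\le(\ell'-\ell)(z')+\epsilon\|z'-z\|+\tau_0\epsilon^2 .\end{aligned}$$
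If $\|z-z^*\|>\tau_0\epsilon$, the point $z$ would therefore show that $\ell$ is $\tau_0$-singular. Hence
$$\|z-z^*\|\le\tau_0\epsilon. \tag{3.22}$$

*Step 3: comparison of the points.* By (3.20), $\ell(z^*)-\ell(z)\le\|z-z^*\|$. The maximality of $z^*$ in (3.17) gives $\ell(z)-\ell(z^*)\le\|z-z^*\|$. Next, (3.21) with $x=x^*$ and (3.20) give
$$0\le\epsilon\|p-x^*\|+\langle\nu,x^*-p\rangle\le\epsilon\|p-x^*\|-\tfrac12\ell(z^*)\|\nu-u^*\|^2 .$$
Consequently,
$$\ell(z^*)\|\nu-u^*\|\le\sqrt{2\tau_0\epsilon\|p-x^*\|}\le\tau_0\epsilon+\tfrac12\|p-x^*\| .$$
Insert these estimates and (3.22) into
$$p-x^*=(z-z^*)+(\ell(z)-\ell(z^*))\nu+\ell(z^*)(\nu-u^*).$$
We get $\|p-x^*\|\le6\tau_0\epsilon$, which proves (3.19) and hence (3.18).

*Step 4: conclusion.* Take compact convex sets $U_1\subset U_2\subset\cdots$ in $\Omega$ whose interiors contain $C$ and cover $\Omega$. The lower limit of the corresponding exceptional events has probability at most $\beta$. Outside it, the first assertion holds whenever $C_\ell\subset\Omega$.

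Finally, suppose that $p_j\in C_\ell$ and $m(p_j)\to0$. By (A4), every cluster point of $\{p_j\}$ is an unconstrained solution. This proves the last assertion. □

### 3.3. R-linear convergence rate

The next lemma turns stability into a bound on the quantities that the algorithm computes.

**Lemma 3.2.** *Assume (A2)–(A4), and let $(f,C)$ be $\tau$-stable with solution $x^*$. If $y\in C$, $\lambda>0$ and $y^+=\operatorname{prox}_{\lambda f(y,\cdot)}(x)$, then*
$$\|y^+-x^*\|\le(1+5c\tau)\|y^+-y\|+\frac\tau\lambda\|x-y^+\|. \tag{3.23}$$
*In particular, $\|y-x^*\|\le(2+5c\tau+\tau/\lambda)\|r(y,\lambda)\|$ for all $y\in C$.*

*Proof.* Put $\gamma=1/(5c)$ and $\hat x=y^++(\gamma/\lambda)(x-y^+)$. Define $z_0=y$ and $z_{j+1}=\operatorname{prox}_{\gamma f(z_j,\cdot)}(\hat x)$. By Lemma 2.1, $z_1=y^+$ and
$$\gamma(f(z_j,\zeta)-f(z_j,z_{j+1}))\ge\langle\hat x-z_{j+1},\zeta-z_{j+1}\rangle\quad\forall\,\zeta\in C. \tag{3.24}$$
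Add (3.24) with $\zeta=z_j$ to the same inequality for $j-1$ with $\zeta=z_{j+1}$. By (A2),
$$\|z_{j+1}-z_j\|^2\le\tfrac15\big(\|z_j-z_{j-1}\|^2+\|z_{j+1}-z_j\|^2\big).$$
Each increment is thus at most half the previous one. So $z_j\to p$ for some $p\in C$ with $\|p-y^+\|\le\|y^+-y\|$.

By (A2) and (3.24) for $j-1$,
$$f(z_j,z_{j+1})\ge\gamma^{-1}\langle\hat x-z_j,z_{j+1}-z_j\rangle-c\|z_j-z_{j-1}\|^2-c\|z_{j+1}-z_j\|^2,$$
and the right side tends to zero. Passing to the limit in (3.24) with (A4), we see that $p$ is a $v$-solution for $v=(\hat x-p)/\gamma$. Since $\|v\|\le\|x-y^+\|/\lambda+5c\|y^+-y\|$, stability gives (3.23). The last claim is the case $x=y$. □

The energy estimate below follows [11], [20]. For restarts from averages under an error bound, see [3].

**Theorem 3.4.** *Assume (A1)–(A4), and let $(f,C)$ be $\tau$-stable with solution $x^*$. Then Algorithm 3.1 has the following properties.*

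(i) *With rule (S1),*
$$\|x_{n+1}-x^*\|^2\le4\exp\Big(-\frac n{5000(1+c\tau)^2}\Big)\|x_0-x^*\|^2 .$$

(ii) *With rule (S1), if $f$ is monotone and $N\ge460c\tau$, then $\bar y=\frac1N\sum_{n=1}^Ny_n$ satisfies $\|\bar y-x^*\|\le\frac12\|x_0-x^*\|$.*

(iii) *With rule (S2), the sequences $\{x_n\}$ and $\{y_n\}$ converge R-linearly to $x^*$.*

*Proof.* Put $R=\|x_0-x^*\|$ and
$$\Delta_n=\|x_n-y_n\|^2+\|y_{n+1}-y_n\|^2+\|y_n-y_{n-1}\|^2 .$$

(i) Let $\lambda=1/(4c)$, $u\in C$ and $n\ge1$. Lemma 2.1 gives
$$\begin{aligned}\lambda(f(y_n,u)-f(y_n,y_{n+1}))&\ge\langle x_n-y_{n+1},u-y_{n+1}\rangle,\\ \lambda(f(y_{n-1},y_{n+1})-f(y_{n-1},y_n))&\ge\varphi\langle x_n-y_n,y_{n+1}-y_n\rangle .\end{aligned}$$
Add these inequalities, apply (A2), and use the identity
$$\|y_{n+1}-u\|^2-\|x_n-u\|^2=\varphi^2\big(\|x_{n+1}-u\|^2-\|x_n-u\|^2\big)+\varphi^{-1}\|x_n-y_{n+1}\|^2 .$$
The terms $\|x_n-y_{n+1}\|^2$ cancel. For $A_n(u)=\varphi^2\|x_n-u\|^2+\|y_n-y_{n-1}\|^2$, and since $\varphi-\frac32>\frac1{10}$, we obtain
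$$A_{n+1}(u)\le A_n(u)-\tfrac1{10}\Delta_n+2\lambda f(y_n,u). \tag{3.25}$$

For the initial step, (2.1), (A2) and $f(y_1,x^*)\le0$ give
$$\langle y_0-y_1,x^*-y_1\rangle\le\tfrac14\big(\|y_1-y_0\|^2+\|y_1-x^*\|^2\big).$$
Hence $\|y_1-y_0\|^2+\|y_1-x^*\|^2\le2R^2$, and so
$$A_1(x^*)\le8R^2,\qquad A_1(u)\le6\|u-x^*\|^2+14R^2. \tag{3.26}$$
By (3.23), $\|x_n-x^*\|\le9(1+c\tau)(\|x_n-y_n\|+\|y_{n+1}-y_n\|)$. Thus $A_n(x^*)\le500(1+c\tau)^2\Delta_n$. Since $f(y_n,x^*)\le0$, part (i) follows from (3.25) and (3.26).

(ii) Sum (3.25) over $n=1,\dots,N$. Monotonicity and convexity give $f(u,\bar y)\le2cA_1(u)/N$ for all $u\in C$.

By Lemma 2.2, the bifunction $f(x,y)+\langle x-\bar y,y-x\rangle/\tau$ has an equilibrium $p$. This point is a $v$-solution of $(f,C)$ with $v=(\bar y-p)/\tau$. Put $e=\|p-\bar y\|$. Then $\|p-x^*\|\le e$ and
$$\frac{e^2}\tau\le f(p,\bar y)\le\frac{2c}N(6e^2+14R^2).$$
For $N\ge460c\tau$ this gives $e\le R/4$, so $\|\bar y-x^*\|\le2e\le R/2$.

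(iii) Under (A1)–(A4), the stepsizes (S2) have a positive limit [22, Lemma 3.1]. Moreover, by [22, (3.12), (3.14), (3.22)] and the limits computed there, there are constants $\varrho_2>\varrho_1>0$ and $b>0$ such that, for all large $n$,
$$\|x_{n+1}-x^*\|^2+\varrho_2\|y_{n+1}-y_n\|^2\le\|x_n-x^*\|^2+\varrho_1\|y_n-y_{n-1}\|^2-b\|x_n-y_n\|^2 .$$
Choose $\varrho\in(\varrho_1,\varrho_2)$ and put $a_n=\|x_n-x^*\|^2+\varrho\|y_n-y_{n-1}\|^2$. Then $a_{n+1}\le a_n-b'\Delta_n$ for some $b'>0$ and all large $n$. By (3.23), $a_n$ is at most a constant multiple of $\Delta_n$. Hence $a_n$ and $\Delta_n$ decay geometrically. □

Combining Theorems 3.2–3.4, and letting $\beta\to0$ for the almost sure statements, we obtain the following result.

**Corollary 3.1.**

(i) *Assume (A1′) and (A2)–(A4), and let $\sigma>0$. Almost surely, Algorithm 3.1 with either rule converges R-linearly to the unique solution of $(f_\sigma,C)$.*

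*Put $\kappa=1+cw/(\sigma\beta)$. With probability at least $1-\beta$, for all starting points and all $\varepsilon\in(0,D/2]$, rule (S1) reaches distance $\varepsilon$ from the solution within $K\kappa^2\log(D/\varepsilon)$ iterations. If it is restarted from $\bar y$ every $\lceil K\kappa\rceil$ iterations, then $K\kappa\log(D/\varepsilon)$ iterations suffice.*

(ii) *Assume (A1)–(A4) on an open convex set $\Omega\supset C$, and let $\sigma\in(0,1]$. Consider the event that $C_\ell$ lies in $\Omega$ and contains no unconstrained solution. Almost surely on this event, Algorithm 3.1 with either rule converges R-linearly to the unique solution of $(f,C_\ell)$.*

*On the same event, except with probability at most $\beta$, the bound for rule (S1) without restarts holds with $\kappa=1+cw/(m_\ell\sigma\beta)$ and $D=\operatorname{diam}C_\ell$.*

## 4. Application to variational inequalities

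Let $f(x,y)=\langle F(x),y-x\rangle$, where $F$ is Lipschitz continuous with constant $L>0$. Then (A2)–(A4) hold with $c=L/2$, the slope is $m(x)=\|F(x)\|$, and the proximal step is the projection of $x_n-\lambda_nF(y_n)$ onto the feasible set. Theorems 3.2 and 3.3 and Lemma 3.2 give (1.3) in the following explicit form.

**Theorem 4.1.** *Let $\beta\in(0,1)$.*

(i) *Let $F$ be monotone and $L$-Lipschitz on $C$, let $\sigma>0$, and put $F_\sigma=F-\sigma g$. With probability at least $1-\beta$, the variational inequality for $F_\sigma$ on $C$ has a unique solution $x^*$, and*
$$\|x-x^*\|\le\Big(2+\frac{KLw}{\sigma\beta}\Big)\big\|x-P_C(x-F_\sigma(x)/L)\big\|\quad\forall\,x\in C.$$

(ii) *Let $F$ be pseudomonotone and $L$-Lipschitz on an open convex set $\Omega\supset C$, and let $\sigma\in(0,1]$. With probability at least $1-\beta$, the following holds. If $C_\ell\subset\Omega$ and $m_\ell=\min_{C_\ell}\|F\|>0$, then the variational inequality for $F$ on $C_\ell$ has a unique solution $x^*$, and*
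$$\|x-x^*\|\le\Big(2+\frac{KLw}{m_\ell\sigma\beta}\Big)\big\|x-P_{C_\ell}(x-F(x)/L)\big\|\quad\forall\,x\in C_\ell .$$

**Remark 4.1.** A projection onto $C_\ell$ requires one convex program over $C$. If $x\notin C_\ell$ and $z$ attains the maximum in (3.17), then $P_{C_\ell}(x)=z+\ell(z)(x-z)/\|x-z\|$.

**Remark 4.2.** One always has $w\le D\sqrt d$, but $w$ is often much smaller. For the probability simplex in $\mathbb R^k$, $w\le\sqrt{2\log k}$. For the positive semidefinite $k\times k$ matrices of trace one, $w\le\sqrt{2k}$. Widths add over products.

Thus Corollary 3.1 bounds the smoothed iteration count for any monotone Lipschitz problem on two such simplices by $O\big((1+L\sqrt{\log k}/(\sigma\beta))\log(1/\varepsilon)\big)$. On two such sets of matrices, the same bound holds with $\sqrt k$ in place of $\sqrt{\log k}$.

The perturbation model of [2] contains a linear perturbation, so Theorem 3.2 also gives an explicit polynomial bound in that model.

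**Corollary 4.1.** *Let $A=\bar A+\sigma G$, where $\bar A$ is a fixed $k_1\times k_2$ matrix, $G$ has independent standard Gaussian entries, and $k=\max\{k_1,k_2\}\ge2$. Let $C$ be the product of the two simplices, and let $F(x,y)=(Ay,-A^Tx)$. With probability at least $1-\beta$, this problem is $\tau$-stable with*
$$\tau=\frac{K\sqrt{k\log k}}{\sigma\beta}.$$

*Proof.* Let $\Pi_i$ be the orthogonal projection of $\mathbb R^{k_i}$ onto $\mathbf 1^\perp$. Write
$$G=\Pi_1G\Pi_2+a\mathbf 1^T+\mathbf 1b^T+\gamma\mathbf 1\mathbf 1^T,\qquad a=\Pi_1G\mathbf 1/k_2,\quad b=\Pi_2G^T\mathbf 1/k_1 .$$
The four terms are independent. On $C$, the last three change the bifunction only by a linear term with coefficient vector $\sigma(a,-b)$. On the subspace parallel to $C$, this Gaussian vector has covariance at least $(\sigma^2/k)I$. It is therefore distributed as the sum of an isotropic Gaussian vector of variance $\sigma^2/k$ and an independent remainder.

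Condition on the remainder and on $\Pi_1G\Pi_2$. Theorem 3.2, applied in the affine hull of $C$ with $w\le2\sqrt{2\log k}$, gives the claim. □

## 5. Examples

**Problem 5.1** (the order is optimal). Let $C=[-1,1]^d$ and $f=0$, so that $w=d\sqrt{2/\pi}$. Almost surely, the solution of $(f_\sigma,C)$ is $x^*=(\operatorname{sign}g_i)_i$. Changing the sign of its $i$th coordinate gives a $v$-solution at distance $2$, with $v=-\sigma g_ie_i$. Hence $\tau$-stability fails if $\min_i|g_i|<2/(\sigma\tau)$.

For $\sigma\tau\ge w$, this event has probability at least $w/(K\sigma\tau)$, by independence of the coordinates. So Theorem 3.2 is sharp up to an absolute constant, in every dimension.

For Theorem 3.3, take $C=[-1,1]^d\times\{0\}$ and the constant mapping $F=e_{d+1}$ on $\Omega=\mathbb R^{d+1}$. Suppose that $s=\sigma|g_i|\le1/2$ for some $i\le d$, and put
$$\nu=-\sigma g_ie_i-\sqrt{1-s^2}\,e_{d+1}.$$
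The function $\langle\nu,\cdot\rangle+\ell$ attains its maximum over $C$ at two vertices $z_\pm$ that differ only in coordinate $i$. The points $z_\pm+\ell(z_\pm)\nu$ are $v$-solutions with $v=F+\nu$ and $\|v\|\le2s$. Their distance is at least $2-2s\ge1$.

Any constant in (3.18) must therefore be at least $1/(4s)$. The same probability estimate shows that Theorem 3.3 is sharp.

**Problem 5.2** (unconstrained solutions must be excluded). Let $F(x)=x^3$ and $C=[-1,1]$. For every $\ell$, the solution on $C_\ell$ is $0$, and $r(x,\lambda)=\lambda x^3$ near $0$. Thus (1.3) fails for every inflation of $C$.

**Problem 5.3** (the results do not extend to general Hilbert spaces). Let $q=\sum_is_ig_ie_i$ be a Gaussian vector in an infinite-dimensional separable Hilbert space, where $s_i>0$ and $\sum_is_i^2<\infty$. Take the compact set $C=\{x:|x_i|\le s_i\ \forall i\}$, and perturb $F=0$ to $-q$.

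Changing the sign of the $i$th coordinate of the unique solution gives a point at distance $2s_i$ whose residual is at most $\lambda s_i|g_i|$. Since $\inf_i|g_i|=0$ almost surely, (1.3) fails almost surely.

## 6. Conclusions

On compact convex subsets of $\mathbb R^d$, the error bound behind the linear convergence of golden ratio algorithms is a typical property, and its constant is governed by the Gaussian width of the feasible set. For monotone Lipschitz-type problems it holds after a Gaussian linear perturbation. For pseudomonotone ones it holds after a random inflation of the feasible set, provided that the assumptions hold on a neighbourhood of the inflated set and that this set contains no unconstrained solution. Both results follow from one maximal inequality for quasimonotone maps, and both stability estimates have optimal order. Whether the resulting iteration bounds are optimal among all first-order methods remains open.
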